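# One-pass additive-error subset selection for $\ell_p$ subspace approximation by Gram–Schmidt

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deshpande and Pratap showed that, for every $p\in[1,\infty)$, one pass over the data suffices to select $\tilde O(k(k/\delta)^{p+1})$ points whose span has additive error $\delta$ for $\ell_p$ subspace approximation. Their proof simulates $k$ rounds of adaptive sampling by Markov chains and then invokes a theorem of Deshpande and Varadarajan. We give a direct proof from one Gram–Schmidt identity and Minkowski's inequality. It shows that $\lceil k/\delta^{\max\{2,p\}}\rceil$ independent samples, drawn with probability proportional to $\|x\|^p$, are enough. It also gives the error guarantee of the original Markov chain algorithm, for walks of any length.

## 1 Introduction

A subset selection algorithm summarizes a data set by a few of its own points. For subspace approximation, these points should span a subspace that fits the data almost as well as the best $k$-dimensional one. The precise problem is the following.

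**$\ell_p$ subspace approximation:** The input is a set $\mathcal X$ of $n$ points in $\mathbb R^d$, an integer $k\ge1$ and a real $p\ge1$. The error of a linear subspace $V$ is
$$
\mathrm{err}_p(\mathcal X,V)=\sum_{x\in\mathcal X}d(x,V)^p,
$$
where distances and norms are Euclidean. Let $V^*$ have the least error among subspaces of dimension at most $k$. For $S\subseteq\mathcal X$, write $\mathrm{err}_p(\mathcal X,S)$ for the error of $\operatorname{span}(S)$, and put
$$
M=\mathrm{err}_p(\mathcal X,\emptyset)=\sum_{x\in\mathcal X}\|x\|^p .
$$

The main theorem of Deshpande and Pratap [6, Theorem 4] states that a one-pass algorithm finds a random subset $S$ of size $\tilde O(k(k/\delta)^{p+1})$, in time $nd+k\cdot\tilde O((k/\delta)^{p+1})$, such that
$$
\mathbb E\big[\mathrm{err}_p(\mathcal X,S)\big]^{1/p}\le \mathrm{err}_p(\mathcal X,V^*)^{1/p}+\delta M^{1/p}. \tag{1}
$$
Every subset satisfies (1) if $M=0$ or $\delta\ge1$, so we assume $M>0$ and $0<\delta<1$. Throughout, we write
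$$
\mu(x)=\|x\|^p/M,\qquad r=\max\{2,p\}.
$$

### 1.1 Our results

We prove that $s=\lceil k/\delta^r\rceil$ independent samples from $\mu$ satisfy (1), and that they can be drawn in one pass and $O(nd+s)$ time (Theorem 4). Since $r\le p+1$, this meets the size and time bounds above, and it lowers the dependence on $k$ from $k^{p+2}$ to $k$.

The bound holds already for a subspace of dimension at most $k$ inside $\operatorname{span}(S)$. As in [6], the algorithm returns the subset and does not compute that subspace.

The whole error analysis is Lemma 2 and Proposition 3, which use no earlier result on sampling or subspace approximation. The same analysis gives (1) for the particular algorithm of [6] (Corollary 5).

**Organization of the paper:** Section 2 reviews earlier proofs and credits the ideas we borrow. Section 3 describes the sampler, and Section 4 bounds its error. Section 5 discusses tightness and an open question.

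## 2 Related work

### 2.1 Sampling-based $\ell_p$ subspace approximation

For $p=2$, sampling from $\mu$ is the squared-length sampling of Frieze, Kannan and Vempala [8]. They obtain excess error $\epsilon M$ from $O(k/\epsilon)$ samples, which gives (1) with $O(k/\delta^2)$ samples. Their variance computation relies on the exponent being $2$.

For general $p$, Shyamalkumar and Varadarajan [12] and Deshpande and Varadarajan [7] build a good subspace one direction at a time. They use sampled points to reduce the angle between a line and a target subspace repeatedly. The resulting algorithms are adaptive and take several passes.

### 2.2 Sketching- and coreset-based $\ell_p$ subspace approximation

Multiplicative guarantees in one pass were obtained by Cohen, Musco and Musco [5] for $p=2$. Mahabadi *et al.* [11] obtained them for $p\in\{1,2\}$, with noisy copies of the input points.

After [6], Woodruff and Yasuda [15, 16] gave online strong coresets for general $p$. Their online size bounds contain polylogarithmic factors in $n$ and a condition number. Lin, Mirrokni and Woodruff [10] improved the offline size to $\tilde O_p(k^{\max\{1,p/2\}}/\epsilon^2)$. A strong coreset preserves the error of every $k$-dimensional subspace up to a factor $1\pm\epsilon$. This is much more than (1) asks, and the proofs use tools such as Lewis weights, ridge leverage scores and chaining.

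### 2.3 Comparison with the MCMC-based proof

The algorithm of [6] is closely related to the MCMC seeding of Bachem *et al.* [1] for $k$-means. Its analysis has three parts:

1. a total variation bound based on Cai's mixing estimate [3];
2. an induction comparing approximate and exact adaptive sampling over $k$ rounds;
3. Theorem 5 of [7], which supplies all of the geometry.

Our proof uses none of these. It combines two known ideas. The first is that the projections of Gram–Schmidt vectors onto a $k$-dimensional subspace have total squared length at most $k$. Binev *et al.* [2] use this count to compare greedy reduced bases with Kolmogorov widths, and theirs is the closest argument we know to Lemma 2. The second is to stop an independent sample at a random time and test on the next point. This is the online-to-batch conversion of learning theory; see Helmbold and Warmuth [9].

The quantity $k/\delta^{\max\{2,p\}}$ also appears in the representative subspace theorem of Sohler and Woodruff [13], as sharpened in [16]. Our contribution is to observe that identity (3) below joins the two ideas and handles all $k$ directions and every $p$ at once.

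## 3 Sampling algorithm

We use weighted reservoir sampling [4] with $s$ independent slots. The input is read in blocks only to reduce the running time. Arithmetic operations, $p$-th powers and uniform random reals have unit cost.

> **One-pass norm sampling algorithm**
>
> **Input:** a stream of points $\mathcal X\subseteq\mathbb R^d$ and an integer $s\ge1$.
>
> **Output:** a subset $S\subseteq\mathcal X$ of at most $s$ points.
>
> 1. Set $T\leftarrow0$ and create empty slots $y_1,\dots,y_s$.
> 2. Read the stream in blocks of $s$ points, the last possibly shorter. For each block $B$ whose weight $w=\sum_{x\in B}\|x\|^p$ is positive:
>    - (a) Independently for each $i$, with probability $w/(T+w)$, overwrite $y_i$ by a fresh draw from $B$ that equals $x$ with probability $\|x\|^p/w$.
>    - (b) Set $T\leftarrow T+w$.
> 3. Return $S=\{y_1,\dots,y_s\}$.

**Lemma 1.** *The points $y_1,\dots,y_s$ are independent samples from $\mu$. The algorithm makes one pass, stores at most $2s$ points, and takes $O(nd+s)$ time.*

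*Proof.* We claim that, once $T>0$, each slot holds any given processed point $x$ with probability $\|x\|^p/T$. The first block of positive weight establishes this. After a later block, the probability is $\frac{\|x\|^p}{T}\cdot\frac{T}{T+w}$ for an old point and $\frac{w}{T+w}\cdot\frac{\|x\|^p}{w}$ for a new one, so the claim persists. At the end, $T=M$. The slots use separate random choices, so they are independent.

We store only the current block and the points to which the slots refer. The alias method [14] preprocesses $b$ weights in $O(b)$ time and then draws an index with probability proportional to its weight in $O(1)$ time. Hence a block $B$ costs $O(|B|d+s)$, and the $\lceil n/s\rceil$ blocks cost $O(nd+s)$ in total. ∎

## 4 $\ell_p$ subspace approximation

Our candidate subspace is the projection of $V^*$ onto the span of an initial segment of the sample. Lemma 2 says that this subspace usually fits the next point nearly as well as $V^*$ does. Proposition 3 uses the fact that the next point is a fresh sample, so it measures the error on all of $\mathcal X$.

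**Lemma 2.** *Let $V\subseteq\mathbb R^d$ be a subspace of dimension at most $k$, and let $y_1,\dots,y_s\in\mathbb R^d$. Let $\Pi_i$ be the orthogonal projection onto $\operatorname{span}(y_1,\dots,y_i)$, with $\Pi_0=0$. There are $a_1,\dots,a_s\in[0,1]$ with $\sum_i a_i^2\le k$ such that, for every $i$,*
$$
d(y_i,\Pi_{i-1}V)\le d(y_i,V)+a_i\|y_i\|. \tag{2}
$$

*Proof.* Gram–Schmidt gives $\Pi_i=\Pi_{i-1}+e_ie_i^{\mathsf T}$, where $e_i=0$ if $y_i$ lies in the span of its predecessors, and the nonzero $e_i$ are orthonormal. Let $P$ be the orthogonal projection onto $V$, and set $a_i=\|Pe_i\|\le1$. Then
$$
\sum_i a_i^2=\sum_i e_i^{\mathsf T}Pe_i\le\operatorname{tr}P\le k .
$$
Since $\Pi_iy_i=y_i$, we have
$$
y_i-\Pi_{i-1}Py_i=\Pi_i(y_i-Py_i)+\langle Pe_i,y_i\rangle\,e_i. \tag{3}
$$
The point $\Pi_{i-1}Py_i$ lies in $\Pi_{i-1}V$. The two terms on the right have norms at most $d(y_i,V)$ and $a_i\|y_i\|$, which gives (2). ∎

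The next proposition allows any distribution that dominates a multiple of $\mu$. Theorem 4 needs only $\beta=1$; the case $\beta=2$ will cover the algorithm of [6].

**Proposition 3.** *Let $\beta\ge1$, and let $y_1,\dots,y_s$ be independent samples from a distribution $\pi$ on $\mathcal X$ with $\pi(x)\ge\mu(x)/\beta$ for all $x$. Their span contains a random subspace $W$ of dimension at most $k$ such that*
$$
\mathbb E\big[\mathrm{err}_p(\mathcal X,W)\big]^{1/p}\le \mathrm{err}_p(\mathcal X,V^*)^{1/p}+(k/s)^{1/r}(\beta M)^{1/p}.
$$

*Proof.* Apply Lemma 2 with $V=V^*$. Choose $J$ uniformly from $\{1,\dots,s\}$, independently of the sample, and set $W=\Pi_{J-1}V^*$. This subspace lies in the span of the sample and has dimension at most $k$. Since $\|y_J\|^p\le\beta M\,\pi(y_J)$, inequality (2) gives
$$
\frac{d(y_J,W)}{\pi(y_J)^{1/p}}\le\frac{d(y_J,V^*)}{\pi(y_J)^{1/p}}+a_J\,(\beta M)^{1/p}. \tag{4}
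$$

Given $J$ and $y_1,\dots,y_{J-1}$, the subspace $W$ is fixed and $y_J$ has distribution $\pi$. Every nonzero point of $\mathcal X$ has positive probability under $\pi$. Therefore
$$
\mathbb E\left[\frac{d(y_J,W)^p}{\pi(y_J)}\right]=\mathbb E\big[\mathrm{err}_p(\mathcal X,W)\big],
\qquad
\mathbb E\left[\frac{d(y_J,V^*)^p}{\pi(y_J)}\right]=\mathrm{err}_p(\mathcal X,V^*).
$$
Using $p\le r$, then $a_J^r\le a_J^2$, and then $\sum_i a_i^2\le k$, we also have
$$
\mathbb E[a_J^p]^{1/p}\le\mathbb E[a_J^r]^{1/r}\le\mathbb E[a_J^2]^{1/r}\le(k/s)^{1/r}.
$$
Now take $L_p$ norms in (4) and apply Minkowski's inequality. ∎

**Theorem 4.** *Let $k\ge1$ be an integer, $p\in[1,\infty)$, $\delta\in(0,1)$, and $s=\lceil k/\delta^{\max\{2,p\}}\rceil$. In one pass and $O(nd+s)$ time, the algorithm of Section 3 returns a subset $S\subseteq\mathcal X$ of at most $s$ points. The span of $S$ contains a random subspace $W$ of dimension at most $k$ with*
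$$
\mathbb E\big[\mathrm{err}_p(\mathcal X,S)\big]^{1/p}\le\mathbb E\big[\mathrm{err}_p(\mathcal X,W)\big]^{1/p}\le \mathrm{err}_p(\mathcal X,V^*)^{1/p}+\delta\,\mathrm{err}_p(\mathcal X,\emptyset)^{1/p}.
$$

*Proof.* Combine Lemma 1 with Proposition 3 for $\pi=\mu$ and $\beta=1$, noting that $(k/s)^{1/r}\le\delta$. The first inequality holds because $W\subseteq\operatorname{span}(S)$. ∎

The guarantee can also be written without $p$-th roots. Every subspace has error at most $M$, and $u^p-v^p\le pu^{p-1}(u-v)$ for $u\ge v\ge0$. Hence
$$
\mathbb E\big[\mathrm{err}_p(\mathcal X,W)\big]\le\mathrm{err}_p(\mathcal X,V^*)+p\delta M.
$$

**The MCMC algorithm.** The theorem in [6] is stated for a specific algorithm, so we also derive (1) for that algorithm. Let $q(x)=\frac12\mu(x)+\frac1{2n}$. A run starts from $S=\emptyset$ and has $l$ rounds. Each round adds to $S$ the endpoints of $t$ independent walks of $m$ steps. A walk starts at a point drawn from $q$. From its current point $x$, it proposes $y\sim q$ and moves there with probability
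$$
\min\left\{1,\ \frac{d(y,\operatorname{span}(S))^p\,q(x)}{d(x,\operatorname{span}(S))^p\,q(y)}\right\},
$$
where $S$ is the set at the start of the round. Any convention may be used when the denominator vanishes. The algorithm makes one or more runs and returns the set of least error.

**Corollary 5.** *For any $l\ge1$, $m\ge0$ and $t\ge k(2/\delta)^r$, the MCMC algorithm returns at most $tl$ points and satisfies (1). In particular, this holds for the parameters of [6], where $l=k$ and $t$ is $(4k/\delta)^{p+1}$ times a polylogarithmic factor, which may be taken to be $1$.*

*Proof.* Further rounds and further runs cannot increase the error, so consider only the first round of the first run. There $S=\emptyset$, so the transition matrix $K$ of the walk satisfies
$$
\mu(x)K(x,y)=\min\{\mu(x)q(y),\,\mu(y)q(x)\}\qquad(x\ne y).
$$
The right side is symmetric in $x$ and $y$, so $\mu K=\mu$. Since $q\ge\mu/2$ entrywise, each endpoint has distribution
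$$
qK^m\ge\tfrac12\,\mu K^m=\tfrac12\,\mu .
$$
Apply Proposition 3 with $\beta=2$ and $s=t$, and note that $(k/t)^{1/r}\,2^{1/p}\le\delta$. ∎

Corollary 5 concerns size and error only. With the parameters of [6], a run takes $tlm$ steps, and the time estimate given there omits the factor $m=\tilde\Theta(\delta^{-p})$. Choosing the best run also requires its error on all of $\mathcal X$. Theorem 4 has neither cost, and it attains the stated size, error, time and pass bounds together.

## 5 Conclusion and open questions

Independent sampling by the $p$-th power of the norm gives additive-error subset selection for every $p\in[1,\infty)$, with a number of samples linear in $k$.

For $p\ge2$ and $s\ge k\ge2$, the rate in Proposition 3 is optimal for this sampler up to a constant factor. To see this, take $k$ mutually orthogonal points, of which $k-1$ have $\mu(x)=1/(2s)$. The optimal error is $0$. Each of these $k-1$ points is missed with probability at least $1/2$, so
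$$
\mathbb E\big[\mathrm{err}_p(\mathcal X,S)\big]\ge\frac{(k-1)M}{4s}\ge\frac{kM}{8s}.
$$
For $1\le p<2$, this example and Theorem 4 leave a gap between $k/\delta^p$ and $k/\delta^2$ samples. We do not know the right order in that range.
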